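# Low-Rank Matrix Estimation at the Speed of Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a $p\times p$ matrix of rank about $r$ can be estimated from $\widetilde O(pr)$ linear measurements, when one measurement operator must work for every matrix. The fastest stable methods with such a guarantee take $\widetilde O(p^2r)$ time, although the input and the factored output have size only $\widetilde O(pr)$. We give an operator and an algorithm with running time $\widetilde O(pr^{\omega-1+o(1)})$, where $\omega$ is the exponent of matrix multiplication. The algorithm converges linearly from zero, tolerates noise and full-rank tails, and has no dependence on the condition number.

We also show that the exponent $\omega-1$ cannot be lowered. For exact algebraic decoders this holds unconditionally, for every linear operator and any number of measurements. For approximate rank-$r$ estimators with fast operators, it holds unless triangles can be counted faster than matrices can be multiplied. We apply the algorithm to (i) nonlinear affine rank minimization and (ii) estimation from quadratic measurements.

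## 1 Introduction

This paper concerns the observation model
$$y=\mathcal A(L^*)+e, \tag{1}$$
where $L^*\in\mathbb R^{p\times p}$ is close to a matrix of rank $r$, the operator $\mathcal A:\mathbb R^{p\times p}\to\mathbb R^n$ is linear, and $e$ is noise. A random operator with $n=\widetilde O(pr)$ allows *uniform* recovery: a single draw works for all $L^*$ and $e$, including those chosen with knowledge of $\mathcal A$ [2, 3].

The running time is less well understood. Singular value projection [4, 5] takes cubic time per iteration. Hegde, Indyk and Schmidt [6], and Soltani and Hegde [1] with their MAPLE algorithm, use approximate projections to reach $\widetilde O(p^2r)$ time with no dependence on the condition number. This is nearly linear in the number of entries of $L^*$ when $r$ is small. However, the estimate can be returned as two $p\times r$ factors, so nothing forces an algorithm to touch $p^2$ numbers.

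We therefore ask for an algorithm that is (i) *uniform*, (ii) *stable* under noise and model error, (iii) *free of the condition number*, and (iv) *nearly linear in $p$*, with the smallest possible power of $r$.

### 1.1 Our contributions

***Matrix multiplication time.*** Theorem 6 meets these four goals in time $\widetilde O(pr^{\omega-1+o(1)})$, the cost of $p/r$ products of $r\times r$ matrices. The bound $\omega<2.372$ [25] gives $\widetilde O(pr^{1.372})$. The recently announced bound $\omega\le 9/4$ [26] gives $\widetilde O(pr^{5/4+o(1)})$.

***Faster than evaluating the measurements.*** Evaluating $pr$ rank-one measurements of a factored matrix one at a time costs at least $pr^2$. Our entire algorithm has a smaller exponent than this.

***Optimal exponent.*** Theorems 7 and 8 show that a running time of $\widetilde O(pr^\beta)$ requires $\beta\ge\omega-1$, in the two senses described in the abstract.

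### 1.2 Techniques

We expand $L^*$ in two fast redundant frames and observe $k\times k$ blocks along a few shifted block diagonals. This is done at every dyadic scale $k$ up to $\widetilde O(r)$. Scale $k$ detects errors that have about $k$ dominant singular values. The blocks permit fast matrix multiplication. The shifts let us multiply by the residual, through a convolution, without computing its entries.

Such an operator is not a restricted isometry, so the least squares gradient is unreliable. We show that the residual is still reliable when paired with *tests* whose blocks are bounded in spectral norm. We also show that some test always sees the current error. To find one, we repeatedly damp the directions, inside each block, on which the top singular vectors of the residual concentrate.

The resulting step reduces the error only by a factor $1-1/\mathrm{polylog}\,p$. A rank truncation that loses a constant factor would erase this gain. Here we use the central idea of [1]: an approximate projection onto a larger rank is *nearly non-expansive*. We prove that a single Gaussian sketch has this property.

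### 1.3 Stylized applications

We first treat nonlinear affine rank minimization, for which [1] obtained time $\widetilde O(p^2r)$. We then treat quadratic measurements of a symmetric matrix, which arise in covariance sketching and phase retrieval.

## 2 Prior Work

Existing methods fall into three groups.

The first group consists of iterative methods for restricted isometries or Gaussian designs. These include projected gradient methods [1, 4, 5, 6], scaled gradient descent [7, 8] and Gauss–Newton methods [9]. Several avoid the condition number in their iteration count. However, each iteration handles a dense $p\times p$ gradient, so even fast matrix multiplication does not bring them below $p^2$.

The second group is faster but not uniform. The two-sided sketch $(L\Omega,\Psi L)$ [10] is decoded by a few thin matrix products, but it vanishes on many low-rank matrices. Kelner et al. [12] complete matrices with suitably regular row and column spaces in time $\widetilde O(pr^{2+o(1)})$. This essentially matches the direct cost of checking a factorization against the observations.

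The third group is algebraic. Forbes and Shpilka [13] recover every matrix of rank at most $r$ from $O(pr)$ exact measurements in time $O(p^2r+pr^3)$. They give no stability guarantee.

Our proofs adapt several known ideas.

- Multiscale designs give uniform sublinear-time recovery of sparse vectors [14].
- Our frames are a block version of the Gaussian–Hadamard transforms of [16]. Their flatness is a matrix version of Kashin's representation [15].
- Expander mixing is used for deterministic matrix completion in [17, 18].
- Finding a test is a block Grothendieck problem of the kind studied in [21]. Our solver draws on trimming [19] and on Schatten-norm filtering in robust statistics [20].
- Near non-expansiveness of exact thresholding appears in [31], following [5]. Our sketching argument builds on [11].
- The lower bounds use Strassen's Taylor expansion method [22]. Related hardness results for linear algebra appear in [23, 24].

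## 3 Algorithm and Analysis

All proofs for this section are in the appendix.

### 3.1 Preliminaries

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $L_r$ for a best rank-$r$ approximation of $L$. A *Gaussian matrix* has independent $N(0,1)$ entries. The notation $\widetilde O$ hides powers of $\log p$.

Running time counts real arithmetic operations, square roots, comparisons and Gaussian samples. Fix $w\in(\omega,3]$, so that $k\times k$ matrices can be multiplied and inverted in time $O(k^w)$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$ [30].

By padding with zeros and cropping the output, we may assume that $p\ge2$ is a power of two. Let $\Lambda$ be the least power of two above $C_0\log_2p$. The absolute constant $C_0$ is chosen large enough for the finitely many inequalities of the forms $C\le\sqrt\Lambda$ and $(p\Lambda)^C\le e^{\Lambda/C}$ used below.

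We call a probability *negligible* if it is at most $(p\Lambda)^{O(1)}e^{-\Omega(\Lambda)}$, with absolute implied constants. For large $C_0$, each of our union bounds over $(p\Lambda)^{O(1)}$ negligible events totals at most $p^{-10}$.

Let $\bar r$ be the least power of two that is at least $r$, and set
$$s=\Lambda^{38}\bar r,\qquad R=\Lambda^{70}s,\qquad \mu=\Lambda^{-18},\qquad J=\Lambda^{10}.$$
The iterates will have rank at most $R$ and will be compared with $L^*_s$. If $2R>p$, we take $\mathcal A$ to be the identity and apply only the last line of Algorithm 1 to the observed matrix. From now on $2R\le p$.

The *scales* are $\mathcal K=\{1,2,4,\dots,2R\}$, so $|\mathcal K|\le\Lambda$. At scale $k$, put $b=p/k$ and $N=Jb$. A *field* is a matrix $W$ with $Nk$ rows, divided into blocks $W_\alpha$ of $k$ rows each. We identify the block index set $[J]\times[b]$ with the group $\mathbb F_2^{\log_2N}$. Define
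$$\langle W,W'\rangle_{\rm av}=\operatorname*{avg}_\alpha\operatorname{tr}(W_\alpha^\top W'_\alpha),\qquad \|W\|_{\rm av}^2=\langle W,W\rangle_{\rm av},\qquad \|W\|_\infty=\max_\alpha\|W_\alpha\|_2 .$$

A *frame* $P$ is a family of matrices $P_\alpha\in\mathbb R^{k\times p}$. It maps a matrix $U$ to the field $PU=(P_\alpha U)_\alpha$. Its adjoint is $P^*W=\operatorname{avg}_\alpha P_\alpha^\top W_\alpha$.

**Definition 1 (Flat frame).** A frame $P$ is *flat* if both of the following hold.

- **(F1)** $\|P^*P-I\|_2\le\Lambda^{-3}$.
- **(F2)** For every $U\in\mathbb R^{p\times k}$ with orthonormal columns, there is a field $C$ with $\|C\|_\infty\le\Lambda^2$ and $\|PU-C\|_{\rm av}\le\Lambda^{-3}\sqrt k$.

Condition (F1) implies
$$\|PU\|_{\rm av}\le\sqrt2\|U\|_F,\qquad\|P^*W\|_F\le\sqrt2\|W\|_{\rm av},\qquad\|P^*W\|_2\le\sqrt2\|W\|_\infty. \tag{2}$$
The last bound follows by applying the second to $Wz$ for unit vectors $z$.

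### 3.2 The measurement operator

Fix a scale $k$. Let $H$ be the $b\times b$ Walsh–Hadamard matrix with entries $\pm1$. Let $G_{lj}$, for $l\in[J]$ and $j\in[b]$, be independent $k\times k$ Gaussian matrices. For $U$ with row blocks $U_1,\dots,U_b$ of $k$ rows each, define
$$P_{(l,i)}U=k^{-1/2}\sum_{j=1}^bH_{ij}G_{lj}U_j .$$
Let $Q$ be an independent copy of $P$. Draw $d=8\Lambda^{37}R/k$ independent uniform shifts $\tau_1,\dots,\tau_d$ from the group.

The operator $\mathcal A$ lists the entries of the blocks
$$(|\mathcal K|Nd)^{-1/2}\,P_\alpha LQ_{\alpha+\tau_j}^\top$$
over all $\alpha$, all $j\in[d]$ and all scales. Every measurement has the form $x^\top Lz$. Since $P_\alpha$ and $Q_\beta$ are independent with $N(0,1/k)$ entries, $\mathbb E\|\mathcal A(L)\|_2^2=\|L\|_F^2$. The number of measurements is
$$n=\sum_{k\in\mathcal K}Ndk^2\le8\Lambda^{48}pR=\widetilde O(pr),$$
and $\mathcal A$ is described by $O(n)$ numbers.

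We call $\mathcal A$ *good* if, at every scale, $P$ and $Q$ are flat and every nontrivial character $\chi$ of the group satisfies
$$\Big|\operatorname*{avg}_j\chi(\tau_j)\Big|\le\lambda:=\mu\sqrt{k/(8R)} .\tag{3}$$

**Lemma 2.** *The operator $\mathcal A$ is good except with negligible probability.*

### 3.3 The algorithm

Let $Y_{\alpha j}$ be the observed blocks at scale $k$, multiplied by $(|\mathcal K|Nd)^{1/2}$. The *residual* of an estimate $L$ is the $Nk\times Nk$ matrix $\Phi$ defined by
$$(\Phi W)_\alpha=\operatorname*{avg}_j\big(Y_{\alpha j}-P_\alpha LQ_{\alpha+\tau_j}^\top\big)W_{\alpha+\tau_j}.$$

A *test* is a pair of fields $C,C'$ of equal width with $\|C\|_\infty,\|C'\|_\infty\le1$. Its *score* and *direction* are
$$v=k^{-1/2}\langle C,\Phi C'\rangle_{\rm av},\qquad S=k^{-1/2}(P^*C)(Q^*C')^\top .$$

In the algorithms below, estimates are stored as factors. The matrices $\Phi$ and $M$ are applied but never formed.

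> **Algorithm 1 (Estimation).** Inputs: $y$ and an accuracy $\vartheta$.
>
> Set $L^{(0)}=0$ and $T=\lceil64\Lambda^{34}\ln(3/\vartheta)\rceil$. For $t=0,\dots,T-1$:
>
> 1. Run Algorithm 2 at every scale on the residual of $L^{(t)}$. Among the recorded tests and the zero test, select one with the largest score $v$. Let $S$ be its direction.
> 2. Set $\widetilde L=L^{(t)}+\frac v4S$.
> 3. Draw a Gaussian $\Omega\in\mathbb R^{p\times R}$. Set $L^{(t+1)}=\Pi\widetilde L$, where $\Pi$ is the orthogonal projector onto the range of $\widetilde L\Omega$.
>
> Return $\widehat L$ of rank at most $r$ with $\|\widehat L-L^{(T)}\|_F\le2\|L^{(T)}-L^{(T)}_r\|_F$.

> **Algorithm 2 (Damping at scale $k$).** Input: the residual $\Phi$.
>
> Set $D=D'=I_{Nk}$. Repeat $\Lambda^3$ times:
>
> 1. Let $M=D\Phi D'^\top$. Draw a Gaussian $\Gamma\in\mathbb R^{Nk\times\Lambda k}$. Compute $W=(MM^\top)^\Lambda\Gamma$ and $W'=M^\top W$. Stop if $W'=0$.
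> 2. Rescale so that $\|W\|_{\rm av}=\|W'\|_{\rm av}=\sqrt k$.
> 3. Let $B$ be block diagonal with blocks $B_\alpha=(I+\Lambda^{-16}W_\alpha W_\alpha^\top)^{-1}$. Define $B'$ from $W'$ in the same way. Update $D\leftarrow BD$ and $D'\leftarrow B'D'$.
> 4. Record the pair $(\Lambda^{-8}D^\top W,\ \Lambda^{-8}D'^\top W')$.

Every recorded pair is a test. Indeed, $D$ and $D'$ are block diagonal contractions, and $\|B_\alpha W_\alpha\|_2\le\max_\sigma\sigma/(1+\Lambda^{-16}\sigma^2)=\Lambda^8/2$.

In the next two lemmas, $\mathcal A$ is good, $L$ has rank at most $R$, and
$$\Delta=L^*_s-L,\qquad E=L^*-L^*_s,\qquad\nu=2\|E\|_F+\frac{\|E\|_*}{\sqrt R}+\sqrt\Lambda\,\|e\|_2 .$$

**Lemma 3 (Scores are accurate).** *Every test satisfies $\|S\|_F\le2$ and $|v-\langle S,\Delta\rangle|\le\mu\|\Delta\|_F+\nu$.*

**Lemma 4 (Damping finds a large score).** *Suppose $\Delta\ne0$ and $\nu\le\mu\|\Delta\|_F$. Except with negligible probability, at some scale Algorithm 2 records a test with $v\ge\Lambda^{-17}\|\Delta\|_F$.*

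**Lemma 5 (One sketch is nearly non-expansive).** *Fix $\widetilde L$ and a matrix $X$ of rank at most $s$. Except with negligible probability, the projector in step 3 of Algorithm 1 satisfies*
$$\|\Pi\widetilde L-X\|_F\le\Big(1+4\sqrt{\Lambda s/R}\Big)\|\widetilde L-X\|_F .$$

These lemmas yield our main result.

**Theorem 6 (Uniform recovery in matrix multiplication time).** *Let $1\le r\le p$. With probability at least $1-p^{-10}$, the operator $\mathcal A$, which has $n=\widetilde O(pr)$, has the following property.*

*For every $L^*\in\mathbb R^{p\times p}$, every $e\in\mathbb R^n$ and every $\vartheta\in[2^{-p},1/2]$, Algorithm 1 runs in time $\widetilde O(pr^{w-1}\log(1/\vartheta))$. With probability at least $1-p^{-10}$ over its own randomness, it returns factors of a matrix $\widehat L$ of rank at most $r$ with*
$$\|\widehat L-L^*\|_F\le2\|L^*-L^*_r\|_F+\frac{\|L^*-L^*_r\|_*}{\sqrt r}+\Lambda^{19}\|e\|_2+\vartheta\|L^*\|_F. \tag{4}$$

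### 3.4 Lower bounds

In this subsection $p$ is arbitrary, $2\le r<p$, and $h=\lfloor r/2\rfloor$. Let $\mathsf{rk}\langle q,h,h\rangle$ be the tensor rank of multiplying a $q\times h$ matrix by an $h\times h$ matrix.

**Theorem 7 (Exact decoders).** *Let $\mathcal A$ be any linear operator, and let $r\le r'<p$. Consider a program over $\mathbb R$ with arithmetic, square roots, comparisons and arbitrary constants. Suppose it maps $\mathcal A(L)$ to $U,V\in\mathbb R^{p\times r'}$ with $UV^\top=L$, for a set of positive measure in the manifold of rank-$r$ matrices. Then on some such input it performs at least*
$$\tfrac16\,\mathsf{rk}\langle p-r',h,h\rangle$$
*multiplications, divisions and square roots, even if linear operations are free.*

Randomized programs are covered by fixing their random choices. Since $\mathsf{rk}\langle h,h,h\rangle\ge h^\omega$ [30], taking $r=\Theta(p)$ and $r'\le p/2$ gives $\Omega(p^\omega)$. Thus no exact decoder with output rank $O(r)$ runs in time $\widetilde O(pr^\beta)$ for all $p$ and $r$ when $\beta<\omega-1$.

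The next result covers approximate guarantees such as (4).

**Theorem 8 (Approximate decoders).** *Fix $c\ge0$. Suppose that, given $\mathcal A(L)$ and $\vartheta$, an algorithm returns $p\times r$ factors of a matrix $\widehat L$ with*
$$\|\widehat L-L\|_F\le p^c\|L-L_r\|_F+\vartheta\|L\|_F.$$
*Then the triangles of a tripartite graph with parts of sizes $h,h,p-r$ can be counted with one application of $\mathcal A$, one call with $\vartheta=p^{-O(1)}$, and $O(pr)$ further operations.*

Take $r=p/2$ and an operator that can be applied in time $\widetilde O(p^2)$, such as the one in [1]. An exponent $\beta<\omega-1$ would then count triangles polynomially faster than $p^\omega$, which no known algorithm does.

### 3.5 Discussion: main results and novelty

Theorem 6 improves the running time in [1, 6] by a factor of $p/r^{w-2}$, up to logarithms. If $\omega=2$, it is almost linear in the number of measurements at every rank. If $\omega>2$, Theorem 7 excludes exact decoders with that property.

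The results have the following limits.

- The operator is designed for the algorithm. We make no claim about arbitrary restricted isometries, and the running time excludes the cost of acquiring $y$.
- The powers of $\log p$ are large and unoptimized, so the result is asymptotic. Noise is also amplified by a power of $\log p$, where a restricted isometry gives a constant.
- The lower bounds determine the best exponent $\beta$ valid for all $p$ and $r$. For $r=p^\rho$ with $0<\rho<1$, they leave a possible gap between one rectangular product and $p/r$ square products.

## 4 Applications

### 4.1 Nonlinear affine rank minimization

As in [1], let $y=g(\sqrt n\,\mathcal A(L^*))+e$, where a known link $g:\mathbb R\to\mathbb R$ with $g'\ge\mu_1>0$ acts entrywise. The factor $\sqrt n$ matches the normalization used there.

**Corollary 9.** *Let $\mathcal A$ be good and $\operatorname{rank}L^*\le r$. With the probability and running time of Theorem 6, plus $n$ evaluations of $g^{-1}$, we obtain*
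$$\|\widehat L-L^*\|_F\le\vartheta\|L^*\|_F+\frac{\Lambda^{19}\|e\|_2}{\mu_1\sqrt n}.$$

*Proof.* The function $g^{-1}$ is $1/\mu_1$-Lipschitz. Apply Theorem 6 to $g^{-1}(y)/\sqrt n$. ∎

**Sample and time complexity.** We use $\widetilde O(pr)$ samples and $\widetilde O(pr^{w-1}\log(1/\vartheta))$ operations. Neither depends on the condition number of $L^*$ or on the range of $g'$. Table 1 compares methods for the linear link.

**Table 1.** Each method uses its own operator. Dependence on the accuracy is omitted.

| Method | Samples | Running time | Guarantee |
|---|---|---|---|
| Singular value projection [4, 5] | $\widetilde O(pr)$ | $\widetilde O(p^3)$ | uniform, stable |
| Approximate projection [1, 6] | $\widetilde O(pr)$ | $\widetilde O(p^2r)$ | uniform, stable |
| Algebraic decoding [13] | $O(pr)$ | $O(p^2r+pr^3)$ | uniform, exact data |
| Matrix completion [12] | $\widetilde O(pr^{1+o(1)})$ | $\widetilde O(pr^{2+o(1)})$ | one regular matrix |
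| Two-sided sketch [10] | $O(pr)$ | $\widetilde O(pr^{w-1})$ | one fixed matrix |
| **Algorithm 1** | $\widetilde O(pr)$ | $\widetilde O(pr^{w-1})$ | **uniform, stable** |

### 4.2 Quadratic measurements

In covariance sketching, one observes variances $u^\top L^*u$ of linear projections. The case $L^*=xx^\top$ is real phase retrieval.

**Corollary 10.** *There are $\widetilde O(pr)$ vectors $u_i$ such that every symmetric $L^*$ can be estimated from the values $u_i^\top L^*u_i+e_i$ as in Theorem 6, with $\sqrt2\|e\|_2$ in place of $\|e\|_2$.*

*Proof.* For each measurement $x^\top Lz$ of a good operator, use the vectors $u_\pm=(x\pm z)/2$. Then $u_+^\top L^*u_+-u_-^\top L^*u_-=x^\top L^*z$. ∎

## Appendix: Proofs

We use two standard facts [29].

- **(G1)** For $a\ge a'$, all singular values of an $a\times a'$ Gaussian matrix lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.
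- **(G2)** A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $Kt$ with probability at most $e^{-t^2/2}$. The same holds for the median.

### A.1 Proof of Lemma 2

Fix a scale. Since $\lambda=\sqrt{\Lambda/d}$, Hoeffding's inequality shows that (3) fails with probability at most $2Ne^{-\Lambda/2}$. It remains to show that $P$ is flat; the argument for $Q$ is identical.

*Property (F1).* Orthogonality of the columns of $H$ gives
$$\|PU\|_{\rm av}^2=\frac1{Jk}\sum_{l,j}\|G_{lj}U_j\|_F^2. \tag{5}$$
So $P^*P$ is block diagonal, and each block is the normalized Gram matrix of a $Jk\times k$ Gaussian matrix. By (G1) with $t=\sqrt{\Lambda k}$, we have $\|P^*P-I\|_2\le6\sqrt{\Lambda/J}\le\Lambda^{-3}$ except with negligible probability.

*Property (F2).* For $\beta\in\{1,2,4,\dots,b\}$, let
$$\mathcal U_\beta=\Big\{U\in\mathbb R^{p\times k}:\ \|U\|_2\le1,\ \ \max_j\|U_j\|_2^2\le\frac1\beta,\ \ \sum_j\operatorname{rank}U_j\le2k\beta\Big\}.$$
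Let $\varphi(U)$ be the $\|\cdot\|_{\rm av}$-distance from $PU$ to the set $\{C:\|C\|_\infty\le\sqrt\Lambda\}$.

Fix $U\in\mathcal U_\beta$. Each $P_\alpha U$ is distributed as $k^{-1/2}G(U^\top U)^{1/2}$, with $G$ a $k\times k$ Gaussian matrix. By (G1), $\|PU\|_\infty\le\sqrt\Lambda$ except with probability $2Ne^{-\Lambda/8}<1/2$. Thus $\varphi(U)$ has median zero. By (5), it is a $(Jk\beta)^{-1/2}$-Lipschitz function of the matrices $G_{lj}$. Hence (G2) gives
$$\Pr\big[\varphi(U)>\tfrac12\Lambda^{-4}\sqrt k\big]\le\exp(-\Lambda^2k^2\beta/8). \tag{6}$$

Each member of $\mathcal U_\beta$ is a sum of $2k\beta\le2p$ terms $xz^\top$, each placed in one block, with $x$ and $z$ in the unit ball of $\mathbb R^k$. Round $x$ and $z$ to an $\eta$-net of that ball of size at most $(3/\eta)^k$, where $\eta=\Lambda^{-4}/(32p)$. This changes the sum by at most $4p\eta$ in Frobenius norm. So $\mathcal U_\beta$ contains a net of radius $8p\eta=\Lambda^{-4}/4$ and size at most
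$$\big(b(3/\eta)^{2k}\big)^{2k\beta}\le\exp(\Lambda k^2\beta).$$
Take a union bound in (6) over this net. Under (F1), $\varphi$ is $\sqrt2$-Lipschitz in $U$. Therefore, except with negligible probability, $\varphi\le\Lambda^{-4}\sqrt k$ on every $\mathcal U_\beta$.

Now let $U$ have $k$ orthonormal columns. Split the singular value decomposition of each block $U_j$ into levels. Level $\beta<b$ takes the singular values with $\sigma^2\in(1/(2\beta),1/\beta]$, and level $b$ takes those with $\sigma^2\le1/b$. This writes $U=\sum_\beta U^{(\beta)}$ with at most $\Lambda$ terms.

Each $U^{(\beta)}$ is a block diagonal orthogonal projector times $U$, so $\|U^{(\beta)}\|_2\le1$. The squared singular values of all the blocks sum to $k$, so a level $\beta<b$ contains at most $2k\beta$ of them. Level $b$ contains at most $kb$. Hence $U^{(\beta)}\in\mathcal U_\beta$. Summing the bounded fields nearest to the $PU^{(\beta)}$ proves (F2). ∎

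### A.2 Proof of Lemma 3

Each block of $C$ has $k$ rows, so $\|C\|_{\rm av}\le\sqrt k$. By (2),
$$\|S\|_F\le k^{-1/2}\|P^*C\|_F\|Q^*C'\|_2\le2.$$

We claim that every $X\in\mathbb R^{p\times p}$ satisfies
$$\Big|\operatorname*{avg}_{\alpha,j}\operatorname{tr}\big(C_\alpha^\top P_\alpha XQ_{\alpha+\tau_j}^\top C'_{\alpha+\tau_j}\big)-\sqrt k\langle S,X\rangle\Big|\le2\lambda\|X\|_*. \tag{7}$$
By linearity it suffices to take $X=xz^\top$ with unit vectors $x,z$. Put $f(\alpha)=C_\alpha^\top P_\alpha x$ and $f'(\alpha)=C_\alpha'^\top Q_\alpha z$. By (2), both have mean squared norm at most $2$. Fourier expansion shows that the average in (7) equals
$$\operatorname*{avg}_{\alpha,j}\langle f(\alpha),f'(\alpha+\tau_j)\rangle=\sum_\chi\langle\widehat f(\chi),\widehat{f'}(\chi)\rangle\operatorname*{avg}_j\chi(\tau_j).$$
The trivial character contributes $x^\top(P^*C)(Q^*C')^\top z=\sqrt k\langle S,X\rangle$. The other characters contribute at most $2\lambda$ in absolute value, by (3), Cauchy–Schwarz and Parseval. This proves (7).

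The residual blocks are $P_\alpha(\Delta+E)Q_{\alpha+\tau_j}^\top+e_{\alpha j}$, where the rescaled noise satisfies $\operatorname{avg}_{\alpha,j}\|e_{\alpha j}\|_F^2\le\Lambda\|e\|_2^2$. Since $\|C_\alpha C_{\alpha+\tau_j}'^\top\|_F\le\sqrt k$, the noise changes $v$ by at most $\sqrt\Lambda\|e\|_2$. Also $2\lambda/\sqrt k=\mu/\sqrt{2R}$. Thus
$$|v-\langle S,\Delta\rangle|\le\frac{\mu(\|\Delta\|_*+\|E\|_*)}{\sqrt{2R}}+2\|E\|_F+\sqrt\Lambda\|e\|_2 .$$
Finally, $\operatorname{rank}\Delta\le2R$ gives $\|\Delta\|_*\le\sqrt{2R}\|\Delta\|_F$. ∎

### A.3 Proof of Lemma 4

By scaling, assume $\|\Delta\|_F=1$. Lemma 3 and homogeneity give, for all fields $C,C'$ of equal width,
$$\big|\langle C,\Phi C'\rangle_{\rm av}-\langle(P^*C)(Q^*C')^\top,\Delta\rangle\big|\le2\mu\sqrt k\,\|C\|_\infty\|C'\|_\infty. \tag{8}$$

**Step 1: choice of scale.** Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $\Delta$. We have
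$$1\le\sum_{k\in\mathcal K}k\sigma_k^2\le\sum_{k\in\mathcal K}\frac{(\sigma_1+\dots+\sigma_k)^2}{k}.$$
So some scale has $\sigma_1+\dots+\sigma_k\ge\sqrt{k/\Lambda}$. Fix this scale. Let $U$ and $V$ hold the top $k$ left and right singular vectors of $\Delta$.

**Step 2: damping preserves the signal.** We show that, initially and after every round,
$$\frac1{8\sqrt{k\Lambda}}\le\|M\|_2\le3N\sqrt k. \tag{9}$$

A one-column field with $\|\cdot\|_{\rm av}=1$ has $\|\cdot\|_\infty\le\sqrt N$. Hence (2) and (8) give $\|M\|_2\le\|\Phi\|_2\le2+2\mu N\sqrt k$. This proves the upper bound.

For the lower bound, note that $0\preceq B_\alpha\preceq I$ and
$$\|I-B_\alpha\|_F^2\le\operatorname{tr}(I-B_\alpha)\le\Lambda^{-16}\|W_\alpha\|_F^2.$$
Since $I-BD=(I-B)+B(I-D)$, each round increases $(\operatorname{avg}_\alpha\|I-D_\alpha\|_F^2)^{1/2}$ by at most $\Lambda^{-8}\sqrt k$. This quantity therefore never exceeds $\Lambda^{-5}\sqrt k$. The same holds for $D'$.

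Let $C$ and $C'$ be the fields given by (F2) for $PU$ and $QV$. Then $\|D^\top C-C\|_{\rm av}\le\Lambda^{-3}\sqrt k$, and likewise for $C'$. Put $\widetilde U=P^*D^\top C$ and $\widetilde V=Q^*D'^\top C'$. By (F1), (F2) and (2),
$$\|\widetilde U-U\|_F,\ \|\widetilde V-V\|_F\le4\Lambda^{-3}\sqrt k,\qquad\|\widetilde V\|_2\le\sqrt2\Lambda^2 .$$
It follows that $\|\widetilde U\widetilde V^\top-UV^\top\|_F\le10\sqrt k/\Lambda$. Applying (8) to $D^\top C$ and $D'^\top C'$ yields
$$\langle C,MC'\rangle_{\rm av}\ge\sqrt k\big(\Lambda^{-1/2}-10\Lambda^{-1}-2\mu\Lambda^4\big)\ge\tfrac12\sqrt{k/\Lambda}.$$
Since $\|C\|_{\rm av},\|C'\|_{\rm av}\le2\sqrt k$, the lower bound in (9) follows. In particular $M\ne0$, so almost surely the algorithm does not stop early.

**Step 3: some round damps very little.** In a given round, define
$$Z=(MM^\top)^{2\Lambda},\quad Z'=(M^\top M)^{2\Lambda+1},\quad\delta=1-\frac{\operatorname{tr}B^2Z}{\operatorname{tr}Z},\quad\delta'=1-\frac{\operatorname{tr}B'^2Z'}{\operatorname{tr}Z'}.$$
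The round replaces $M$ by $BMB'$.

For $A\succeq0$ and an integer $a\ge1$, we have $\operatorname{tr}(BAB)^a\le\operatorname{tr}B^2A^a$. To see this, let $x$ be a unit eigenvector of $BAB$. Since $\|Bx\|_2\le1$, Jensen's inequality gives $(x^\top BABx)^a\le x^\top BA^aBx$. Now sum over an orthonormal eigenbasis.

Because $BMB'^2M^\top B\preceq BMM^\top B$, the new value of $\operatorname{tr}Z$ is at most $(1-\delta)\operatorname{tr}Z$. In the same way, the new value of $\operatorname{tr}Z'$ is at most $(1-\delta')\operatorname{tr}Z'$.

The potential $\operatorname{tr}Z\cdot\operatorname{tr}Z'$ always lies between $\|M\|_2^{8\Lambda+2}$ and $(Nk)^2\|M\|_2^{8\Lambda+2}$. By (9) and $Nk=Jp$,
$$\sum_{\rm rounds}(\delta+\delta')\le2\ln(Nk)+(8\Lambda+2)\ln\big(24Nk\sqrt\Lambda\big)\le3\Lambda^2 .$$
So one of the $\Lambda^3$ rounds has $\delta+\delta'\le3/\Lambda$.

**Step 4: that round records a large score.** Let $m=\Lambda k$. Condition on the earlier rounds. Before rescaling, each $W_\alpha$ equals $Z_{\alpha\alpha}^{1/2}$ times a $k\times m$ Gaussian matrix, where $Z_{\alpha\alpha}$ is a diagonal block of $Z$. By (G1), except with negligible probability,
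$$\tfrac m4Z_{\alpha\alpha}\preceq W_\alpha W_\alpha^\top\preceq4mZ_{\alpha\alpha} \tag{10}$$
holds for all blocks in all rounds, and likewise for $W'$ and $Z'$. Assume this event, and consider the round from Step 3.

Before rescaling, $\langle W,MW'\rangle_{\rm av}=\|W'\|_{\rm av}^2$. By (10) and Hölder's inequality,
$$\frac{\|W'\|_{\rm av}^2}{\|W\|_{\rm av}^2}\ge\frac{\operatorname{tr}Z'}{16\operatorname{tr}Z}\ge\frac{(Nk)^{-1/(2\Lambda+1)}}{16}\|M\|_2^2\ge\frac{\|M\|_2^2}{64}.$$
After rescaling, therefore, $\langle W,MW'\rangle_{\rm av}\ge k\|M\|_2/8$.

The matrix $I-B^2$ is block diagonal and satisfies $(I-B)^2\preceq I-B^2$. So (10) also gives
$$\|W-BW\|_{\rm av}^2\le16\delta k\le48k/\Lambda,$$
and the same bound holds for $W'$. Consequently,
$$\langle BW,MB'W'\rangle_{\rm av}\ge k\|M\|_2\Big(\frac18-2\sqrt{48/\Lambda}\Big)\ge\frac{k\|M\|_2}{16}.$$
The score of the recorded test is $\Lambda^{-16}k^{-1/2}$ times the left side. By (9), it is at least $\Lambda^{-16}/(128\sqrt\Lambda)\ge\Lambda^{-17}$. ∎

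### A.4 Proof of Lemma 5

Put $X'=\widetilde L-X$ and $\Pi^\perp=I-\Pi$. Choose $V\in\mathbb R^{p\times s}$ with orthonormal columns such that $X=XVV^\top$. Then
$$\Pi\widetilde L-X=\big(\Pi X'+\Pi^\perp X'VV^\top\big)-\Pi^\perp\widetilde LVV^\top .$$
The two terms in parentheses are orthogonal, so their sum has Frobenius norm at most $\|X'\|_F$.

The matrices $F=V^\top\Omega$ and $\Omega_\perp=(I-VV^\top)\Omega$ are independent. Almost surely the pseudoinverse of $F$ satisfies $\Omega F^+=V+\Omega_\perp F^+$. Using $\Pi^\perp\widetilde L\Omega=0$ and $X\Omega_\perp=0$, we get
$$\Pi^\perp\widetilde LV=-\Pi^\perp X'\Omega_\perp F^+ .$$

By (G1), $\|F^+\|_F\le2\sqrt{s/R}$ except with negligible probability. Given $F$, the quantity $\|X'\Omega_\perp F^+\|_F$ has mean and Lipschitz constant at most $\|X'\|_F\|F^+\|_F$. By (G2), it is at most $2\sqrt\Lambda\|X'\|_F\|F^+\|_F$ except with negligible probability. Combining these bounds proves the lemma. ∎

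### A.5 Proof of Theorem 6

By Lemma 2, we may assume that $\mathcal A$ is good. This event does not involve $L^*$ or $e$. Since $T\le(p\Lambda)^{O(1)}$, we may also assume that the conclusions of Lemmas 4 and 5 hold in every iteration where they apply.

**Convergence.** Let $a_t=\|L^*_s-L^{(t)}\|_F$ and $\eta_t=\mu a_t+\nu$. The selected score satisfies $v\ge0$, so Lemma 3 gives
$$\|L^*_s-\widetilde L\|_F^2\le a_t^2-\frac v2(v-\eta_t)+\frac{v^2}4\le a_t^2-\frac{v^2}8+\frac{\eta_t^2}2. \tag{11}$$
By Lemma 5, the projection multiplies the error by at most $1+4\Lambda^{-34.5}\le1+\Lambda^{-34}/64$. There are two cases.

- If $\nu\le\mu a_t$, then $\eta_t\le2\Lambda^{-18}a_t$ and $v\ge\Lambda^{-17}a_t$. The right side of (11) is at most $(1-\Lambda^{-34}/16)a_t^2$. Hence $a_{t+1}\le(1-\Lambda^{-34}/64)a_t$.
- If $\nu>\mu a_t$, the right side of (11) is at most $\nu^2/\mu^2+2\nu^2$. Hence $a_{t+1}\le2\nu/\mu$.

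Since $a_0\le\|L^*\|_F$, induction gives
$$a_T\le\max\{\vartheta\|L^*\|_F/3,\ 2\nu/\mu\}.$$

Let $\xi=\|L^*-L^*_r\|_*/\sqrt r$. We have $\|E\|_*\le\sqrt r\,\xi$ and $\|E\|_2\le\sqrt r\,\xi/(s-r)$. Therefore $\|E\|_F\le2\Lambda^{-19}\xi$ and $\nu\le5\Lambda^{-19}\xi+\sqrt\Lambda\|e\|_2$. It follows that
$$\|L^{(T)}-L^*\|_F\le\frac\vartheta3\|L^*\|_F+\frac{11}\Lambda\xi+2\Lambda^{18.5}\|e\|_2 .$$
By the triangle inequality, the last line of Algorithm 1 ensures
$$\|\widehat L-L^*\|_F\le3\|L^{(T)}-L^*\|_F+2\|L^*-L^*_r\|_F. \tag{12}$$
This proves (4).

**Running time.** Fix a scale $k\le2R$, and write $L^{(t)}=UV^\top$ with at most $R$ columns.

Applying a frame or its adjoint to $\widetilde O(R)$ columns takes $\widetilde O(pR/k^2)$ products of $k\times k$ matrices, together with fast Walsh–Hadamard transforms. The cost is $\widetilde O(pRk^{w-2})$. In particular, we obtain $PU$ and $QV$ within this time.

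To apply $\Phi$ to a field $W$ of width $\Lambda k$, we use
$$(\Phi W)_\alpha=\operatorname*{avg}_jY_{\alpha j}W_{\alpha+\tau_j}-(P_\alpha U)\operatorname*{avg}_jK_{\alpha+\tau_j},\qquad K_\beta=(Q_\beta V)^\top W_\beta .$$

- The first term takes $\Lambda Nd=\widetilde O(pR/k^2)$ products of $k\times k$ matrices.
- Forming all the $K_\beta$, and multiplying by all the $P_\alpha U$, also takes $\widetilde O(pR/k^2)$ such products.
- The average of $K_{\alpha+\tau_j}$ is a group convolution in each of at most $\Lambda Rk$ entries. Walsh–Hadamard transforms compute all of these in time $\widetilde O(NRk)=\widetilde O(pR)$.

Thus applying $\Phi$ costs $\widetilde O(pRk^{w-2})$, and the same holds for $\Phi^\top$. The block diagonal operations in Algorithm 2 cost $\widetilde O(Nk^w)$. Summing over the polylogarithmically many applications, rounds and scales gives $\widetilde O(pR^{w-1})$.

The matrix $\widetilde L$ has factors with $\widetilde O(R)$ columns. We compute $\widetilde L\Omega$ and select a maximal independent set of its columns in time $\widetilde O(pR^{w-1})$ [28]. Calling this submatrix $F$, we store $L^{(t+1)}$ as $F$ times $(F^\top F)^{-1}F^\top\widetilde L$, at the same cost. One iteration therefore takes $\widetilde O(pR^{w-1})=\widetilde O(pr^{w-1})$.

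For the last line we use [27, Theorem 1]. It states that, for Gaussian $\Omega\in\mathbb R^{p\times r}$ and a suitable $q=O(\log p)$, the projector $\Pi$ onto the range of $(LL^\top)^qL\Omega$ satisfies $\|L-\Pi L\|_F\le2\|L-L_r\|_F$ with probability at least $99/100$. We run this $\Lambda$ times on $L=L^{(T)}$ and keep the run with the largest $\|\Pi L\|_F$. The failure probability is negligible, and in factored form the cost is $\widetilde O(pR^{w-1})$.

Finally, suppose $2R>p$. Then $p^2=\widetilde O(pr)$ and $p^w=\widetilde O(pr^{w-1})$. Inequality (12), with the observed matrix in place of $L^{(T)}$, gives (4). ∎

### A.6 Proof of Theorem 7

**Reduction to an analytic program.** The program has countably many computation paths. So one path is followed, with correct output, on a set of rank-$r$ matrices of positive measure. Let $T$ be the number of nonlinear operations on this path.

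Consider its square roots in order. If an argument vanishes on a subset of positive measure, restrict to that subset and replace the root by the constant $0$. Otherwise, discard the null set on which the argument vanishes. The resulting straight-line program is analytic in a neighborhood, in $\mathbb R^{p\times p}$, of every remaining point.

Choose a remaining point $L_0$ all of whose neighborhoods meet the remaining set in positive measure. By analyticity, $U(L)V(L)^\top=L$ for every rank-$r$ matrix $L$ near $L_0$.

**Choice of coordinates.** Put $q=p-r'$. The column space of $L_0$ lies in that of $U(L_0)$, and its row space lies in the column space of $V(L_0)$. Changes of basis are linear and hence free. So we may assume that $L_0=I_r\oplus0$ and that the last $q$ rows of $U(L_0)$ and $V(L_0)$ vanish.

Take disjoint sets $I_1,I_2\subseteq[r]$ of size $h$, and let $I_3$ consist of the last $q$ indices. Let $L(X,Y,Z,W)$ agree with $L_0$ except on the rows and columns $I_1\cup I_2\cup I_3$, where it equals
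$$\begin{pmatrix}I&X&0\\0&I&Y\\Z&0&W\end{pmatrix}. \tag{13}$$
The Schur complement of the leading $r\times r$ block is $W+ZXY$, padded with zeros. So the matrix has rank $r$ when $W=-ZXY$.

Make this substitution, and let $U_3,V_3$ be the last $q$ rows of the outputs. They are analytic in $(X,Y,Z)$, vanish at the origin, and satisfy
$$\operatorname{tr}(U_3V_3^\top)=-\operatorname{tr}(ZXY). \tag{14}$$

**Taylor expansion.** Write $f_i$ for the degree-$i$ part of an intermediate value $f$ at the origin. The inputs have no quadratic part, because $W$ is cubic. The three nonlinear operations satisfy
$$(fg)_2=f_0g_2+g_0f_2+f_1g_1,$$
$$(f/g)_2=\frac{f_2-(f/g)_0\,g_2-g_1(f/g)_1}{g_0},\qquad(\sqrt f)_2=\frac{f_2-(\sqrt f)_1^2}{2(\sqrt f)_0}.$$
Each introduces one new product of two linear forms. So the quadratic parts of all outputs lie in the span of $T$ such products.

Since $U_3$ and $V_3$ vanish at the origin, the cubic part of the left side of (14) is a sum of linear parts times quadratic parts. Grouping terms expresses $\operatorname{tr}(ZXY)$ as a sum of $T$ products of three linear forms.

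Now keep only the monomials that are linear in each of $X$, $Y$ and $Z$. Each product contributes at most six rank-one tensors. Hence $\mathsf{rk}\langle q,h,h\rangle\le6T$. ∎

### A.7 Proof of Theorem 8

Let $X,Y,Z$ be the three biadjacency matrices, so the number of triangles is $\operatorname{tr}(ZXY)$. Use (13) with $q=p-r$, and set
$$\varepsilon=\frac{p^{-c-4}}{100},\qquad L=L(\varepsilon X,\varepsilon Y,\varepsilon Z,0),\qquad L'=L(\varepsilon X,\varepsilon Y,\varepsilon Z,-\varepsilon^3ZXY).$$
The matrix $L$ has $O(pr)$ nonzero entries and $\|L\|_F\le p$. The matrix $L'$ has rank $r$, and $\|L-L'\|_F\le p^3\varepsilon^3$. Running the algorithm on $\mathcal A(L)$ with $\vartheta=\varepsilon^3$ therefore gives
$$\delta:=\|\widehat L-L'\|_F\le3p^{c+3}\varepsilon^3\le\varepsilon p .$$

Partition $L'$ after the first $r$ rows and columns:
$$L'=\begin{pmatrix}A&B\\C&CA^{-1}B\end{pmatrix},\qquad\|A-I\|_F,\ \|B\|_F,\ \|C\|_F\le\varepsilon p .$$
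Let $\widehat A,\widehat B,\widehat C$ be the corresponding blocks of $\widehat L$. Both $A$ and $\widehat A$ have inverses of spectral norm at most $2$. Since $\operatorname{rank}\widehat L\le r$, its lower right block is $\widehat C\widehat A^{-1}\widehat B$. Replacing one factor at a time gives
$$\|\widehat C\widehat A^{-1}\widehat B-CA^{-1}B\|_*\le4\varepsilon p\delta+8\varepsilon^2p^2\delta+2\varepsilon p\delta\le42p^{c+4}\varepsilon^4<\varepsilon^3/2 .$$

The trace of the lower right block of $\widehat L$ can be computed from its factors in $O(pr)$ operations. Since $CA^{-1}B=-\varepsilon^3ZXY$, multiplying this trace by $-\varepsilon^{-3}$ and rounding gives the number of triangles. ∎
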